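# Maximal switchability of networks with a single hub

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous time Hopfield-type networks in which a few hubs exchange signals with many satellites. Vakulenko, Morozov and Radulescu proved that a change in the response time of one hub can take such a network from a globally attracting rest state to any finite list of structurally stable attractors. Their construction spends one hub on each dimension of the prescribed dynamics. We show that the number of hubs need not depend on the dimension. One hub is enough for any finite list of hyperbolic attractors, so the network can be a star. More generally, star networks reproduce every vector field without zeros on every closed manifold, up to an arbitrarily small $C^1$ error, on an attracting invariant manifold. Two hubs reproduce all vector fields.

## 1 Introduction

Many genetic and neural networks contain a few nodes of very high degree, the hubs, which communicate with a large population of weakly connected satellites. If the satellites do not interact, every feedback loop passes through a hub. It is then natural to ask how far the number of hubs limits the behaviour of the network.

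The known universality theorems suggest a severe limit. They belong to the method of realization of vector fields, introduced by Poláčik [1] and applied to neural networks by Vakulenko [2]. In [3], $n$ slow hubs with fast satellites generate any structurally stable dynamics of dimension $n$. Vakulenko, Morozov and Radulescu [4, Theorem 6.3] added a controller hub, whose response time switches the network between a globally attracting rest point and a prescribed list of $n$-dimensional attractors. Later constructions with low-rank connectivity have the same feature: the dynamics lives in a latent space whose dimension is the rank [5, 6].

One scalar signal can nevertheless carry a state of high dimension. A generic observable determines the state [7], and a chain of filters driven by it embeds the observed system [8]. A single node with delayed feedback can emulate a network by time multiplexing [9, 10]. These schemes use an external drive or clock. An autonomous network has neither, and a freely running internal clock would add a circle factor to each attractor and change its topology.

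Our first result is that one hub suffices for all flows without rest points, whether or not they have a global cross-section. The second is that two hubs suffice for all flows. The third is the switchability theorem of [4] with one hub for hyperbolic attractors, the class used in its proof there, and with two hubs for arbitrary structurally stable attractors. To our knowledge, no bound on the number of hubs independent of the dimension was known.

Time multiplexing is borrowed from [9, 10], and the way of obtaining the rest state from [4]. The proof for two hubs also uses Takens' embedding argument [7] and classical devices of control theory [11, 12, 13]. The new ingredient is a timing mechanism that is triggered by the orbit itself and leaves no free phase.

## 2 Problem statement and assumptions

As in [4], the network is

$$\dot u_i=\sigma\Big(\sum_{j=1}^N W_{ij}u_j-h_i\Big)-\lambda_iu_i,\qquad \lambda_i>0,\quad i=1,\dots,N. \tag{2.1}$$

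We fix any $\sigma\in C^\infty(\mathbb R)$ with $\sigma'>0$, $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$. A directed graph without loops is given, and $W_{ij}$ may be nonzero only if $j\to i$ is an edge.

**Centrality assumption.** The graph is *$d/N_s$-central* if it has $d$ nodes, called hubs, with the following property. Each hub receives edges from at least $N_s$ non-hub nodes, each of which receives edges from all the hubs.

In [4] one also asks that $N_s>c_0N^\theta$, so that $N_s$ is large when $N$ is. A star with $N_s$ leaves and edges in both directions is $1/N_s$-central, and every $d/N_s$-central graph contains such a star.

Node 1 is a hub, called the controller. Its degradation coefficient $\lambda_1=\xi$ is the only parameter varied during switching.

## 3 Outline of results

If the satellites are fast, the network has an inertial manifold whose dimension is the number of hubs [4, Theorem 6.1]. We therefore work in the opposite regime. Slow satellites store the state, and fast hubs transmit a few linear combinations of it. The network then reduces to a *feedback system with $d$ outputs*,

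$$\dot x=Ax+f(Cx),\qquad x\in\mathbb R^m,\quad C:\mathbb R^m\to\mathbb R^d\ \text{linear},\quad f\ \text{smooth}. \tag{3.1}$$

The dimension $m$ is unrestricted, but the nonlinearity sees only $d$ numbers. We show that $d=1$ is enough in the absence of rest points, and that $d=2$ is always enough.

## 4 Realization of prescribed dynamics

A compact invariant $C^1$ manifold $\mathcal M$ of a flow $\varphi^t$ is *normally attracting* if the following holds for some $t>0$. At each point, the map induced by $D\varphi^t$ on the normal (quotient) space has norm less than $\min\{1,\|(D\varphi^t|_{T\mathcal M})^{-1}\|^{-1}\}$.

We call a rate $\Lambda>0$ *fast* if $\|D\varphi^t|_{T\mathcal M}\|=O(e^{\mu|t|})$ for some $\mu<\Lambda/3$. Normal contraction at a fast rate implies normal attraction. For smooth systems it also makes $\mathcal M$ a $C^2$ manifold [14]. It can be checked on the successive quotients of a finite invariant flag of subbundles.

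**Definition.** Let $Q$ be a $C^1$ vector field on a closed connected manifold $M$. A system *realizes $(M,Q)$ with accuracy $\epsilon$* if it has a normally attracting manifold $\mathcal M$ and a smooth map from a neighbourhood of $\mathcal M$ to $M$ such that:

- the map restricts to a $C^1$ diffeomorphism $\mathcal M\to M$;
- it carries the field on $\mathcal M$ to a positive constant multiple of a field $\tilde Q$ with $|\tilde Q-Q|_{C^1}<\epsilon$.

Attractors, that is, compact invariant asymptotically stable sets, of $\tilde Q$ then give attractors of the whole system. Realization survives the following standard operations.

**(R1)** Smooth changes of coordinates, constant rescalings of time, and sufficiently $C^1$-small perturbations near $\mathcal M$ [14].

**(R2)** Addition of fast variables [15]. Suppose $Z(x,\zeta(x))=0$, with $\partial_zZ$ Hurwitz there. If $\dot x=X(x,\zeta(x))$ realizes $(M,Q)$, then so does $\dot x=X(x,z)$, $\delta\dot z=Z(x,z)$ for small $\delta>0$.

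**(R3)** Addition of a slaved variable $\dot z=g(x)-a(x)z$, provided that the averages of $a$ over long orbit segments in $\mathcal M$ uniformly exceed a fast rate. The new manifold is the $C^1$ graph of

$$z(x)=\int_0^\infty \exp\Big(-\int_0^ta(\varphi^{-s}x)\,ds\Big)g(\varphi^{-t}x)\,dt .$$

We also use the theorem of Bates, Lu and Zeng [16]. Let a $C^1$ semiflow in a Banach space have a compact connected normally attracting $C^2$ manifold. Let a second $C^1$ semiflow be close to it near this manifold, in $C^1$ at one sufficiently large time and in $C^0$ up to that time. Then the second semiflow has a $C^1$-close normally attracting manifold. The invariant stable bundle required in [16] is obtained from the domination of the quotient by the usual geometric series.

## 5 Main results

**Theorem 5.1 (One hub).** *Let $Q$ be a $C^1$ vector field without zeros on a closed connected manifold $M$ of any dimension. Let $\epsilon>0$, $\xi_0>1$ and an integer $k\ge0$ be given. If $N_s$ is large enough, then on every $1/N_s$-central graph one can choose the weights, the thresholds and the coefficients $\lambda_i$, $i\neq1$, so that:*

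*(i) for all $\xi\ge\xi_0$, the global attractor of (2.1) is a rest point;*

*(ii) for all $\xi$ in an open interval containing $1$, the network realizes $(M,Q)$ with accuracy $\epsilon$ and has at least $k$ further hyperbolic sinks.*

**Theorem 5.2 (Two hubs).** *On $2/N_s$-central graphs, the same conclusions hold for every $C^1$ vector field $Q$ on $M$, with or without zeros.*

We call an attractor *structurally stable* if every $C^1$-close field has an attractor with orbitally topologically equivalent dynamics. Hyperbolic attractors have this property [17].

**Theorem 5.3 (Maximal switchability with a single hub).** *Let $\mathcal A_1,\dots,\mathcal A_k$ be hyperbolic attractors of $C^1$ vector fields in an open ball of $\mathbb R^n$, and let $\xi_0>1$. If $N_s$ is large enough, then every $1/N_s$-central graph, in particular a star, carries a network (2.1) such that:*

*(i) for all $\xi\ge\xi_0$, the global attractor is a rest point;*

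*(ii) for an open interval of values $\xi$, there are disjoint attractors $\mathcal B_1,\dots,\mathcal B_k$, and the flow on $\mathcal B_l$ is orbitally topologically equivalent to the flow on $\mathcal A_l$.*

*On $2/N_s$-central graphs, the same holds for arbitrary structurally stable attractors.*

## 6 From feedback systems to networks

**Lemma 6.1.** *If a system (3.1) with $d$ outputs realizes $(M,Q)$ with accuracy $\epsilon$, then conclusions (i) and (ii) of Theorem 5.1 hold on all $d/N_s$-central graphs with $N_s$ large.*

**Proof.** By (R1), we may assume that $(A,C)$ is observable. Terms linear in $Cx$ can be moved between $A$ and $f$. By pole placement [11] and a linear change of coordinates, we may thus take $A=-\mathrm{diag}(\alpha_1,\dots,\alpha_m)$ with fast rates $\alpha_j>1$.

Choose $k$ points $x^*$ whose outputs are distinct and lie outside $C\mathcal M$. Make $f$ equal to the constant $-Ax^*$ near each $Cx^*$. These points become hyperbolic sinks, and they persist through the steps below.

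Fix $\rho\in(1/\xi_0,1)$. Choose $h\in\mathbb R^d$ so that the map $V(x)=\sigma(Cx-h)$, taken componentwise, sends $\mathcal M$ and the sinks into $\{v_1>\rho\}$. Near these sets, write $f(Cx)=g(V(x))$, where $g$ is smooth on $\mathbb R^d$ and vanishes for $v_1\le\rho$. Sums of sigmoids are dense in $C^1$ on compact sets [18, Theorem 4.1]. So we can approximate $g$ in $C^1([-1,2]^d)$ by $\hat g$, where

$$\hat g_j(v)=\sum_{i\in S_j}a_i\,\sigma(b_i\cdot v-h_i'),$$

the finite sets $S_j$ are nonempty and disjoint, and $a_i\ne0$.

For large $N_s$, each hub $l$ can be given its own copy $w^l$ of these satellites. Put

$$\dot w^l_i=\sigma(b_i\cdot v-h'_i)-\delta\alpha_jw_i^l\quad(i\in S_j),\qquad x^l_j=\delta\sum_{i\in S_j}a_iw^l_i,\qquad \dot v_l=V_l(x^l)-\lambda_lv_l,$$

with $\lambda_1=\xi$ and $\lambda_l=1$ for the other hubs. All remaining nodes get zero weights and rate $1$. This is a network (2.1), and $\dot x^l=\delta(Ax^l+\hat g(v))$.

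Let $\xi=1$. In the time $\delta t$ and the variables $\delta w$, the hubs are fast, with limit values $v_l=V_l(x^l)$. In the limit system, the subspace where all copies agree is invariant and attracts at the rates $\alpha_j$. On it, $x$ obeys a small perturbation of (3.1), and the other satellite coordinates are slaved. Hence (R1)–(R3) give (ii), first for $\xi=1$ and small $\delta$, and then for nearby $\xi$.

Let $\xi\ge\xi_0$. Since $0<\sigma<1$, the vector $v$ enters and stays in the box $[-1,\rho]\times[-1,2]^{d-1}$. On this box $|\hat g|,|D\hat g|\le\vartheta$, where $\vartheta<1$ is as small as we wish. Then all $x^l$ enter and stay in the unit cube. The product of the box and the cubes is convex and forward invariant, so it contains a rest point. In maximum norms, the difference of two solutions in this product satisfies

$$\tfrac{d^+}{dt}|\Delta v|\le-|\Delta v|+L|\Delta x|,\qquad \tfrac{d^+}{dt}|\Delta x|\le\delta\big(\vartheta|\Delta v|-|\Delta x|\big),$$

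where $L$ is a Lipschitz constant of $V$ on the cube. If $L\vartheta<1$, the difference decays exponentially, and the individual satellites follow. This proves (i). ∎

## 7 Proof of Theorem 5.1

*Idea of the proof.* We arrange that the state moves linearly, except for a correction some time after the output dips below zero. The crossing of zero launches narrow pulses. The pulses sample the output, and delayed copies of the samples meet again to compute the correction. Signals that miss their appointments stay below a threshold and have no effect. The delays are removed at the end.

By Lemma 6.1, it suffices to construct a system (3.1) with one output. We may assume that $Q$ is smooth.

### 7.1 A system that is linear most of the time

**Lemma 7.1.** *There is a smooth system*

$$\dot y=Ay+F(y),\qquad y\in\mathbb R^m, \tag{7.1}$$

*which realizes $(M,Q)$ with accuracy $\epsilon$ on a manifold $\mathcal M$ with fast normal contraction. The matrix $A$ is invertible, and there are a row $c$ with $(A,c)$ observable and a constant $H>5$ with the following properties. If $y(0)$ is close to $\mathcal M$, then for $t\ge-100$ the signal $s=cy$ satisfies:*

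*(a) $-2<s<H-3$;*

*(b) the maximal intervals on which $s\le1$, called dips, are shorter than $2$ and more than $50$ apart, and $7<\ddot s<9$ on them;*

*(c) $y(t)\in\operatorname{supp}F$ only if $8<t-t_0<10$ for a zero $t_0$ of $s$ with $\dot s(t_0)<-3$.*

**Proof.** Choose a finite union $\Sigma$ of disjoint closed discs transverse to $Q$, and an open set $\Sigma'\Subset\operatorname{int}\Sigma$ meeting every orbit segment of some fixed length. To obtain them, take the cross-sections of a finite cover by flow boxes. Treat these one at a time, covering each by small discs and shifting the discs along the flow off all discs already chosen.

After slowing down $Q$ by a constant factor, the flow embeds $\Sigma\times[-30,30]$ in $M$, with coordinates $(z,t)$. Take a smooth $\alpha\ge-1$ on $\Sigma$, equal to $-1$ on $\Sigma'$ and to $3$ near $\partial\Sigma$. Let $s_0$ be a smooth function on $M$ that equals $\alpha(z)+4t^2$ where this expression is at most $2$, and exceeds $2$ elsewhere. Put $U=\Sigma'\times(8,9)$.

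Let $\mathfrak A$ be the algebra of smooth functions $g$ such that $Q^jg=0$ near $M\setminus U$ for some $j$. Every point $q\in M$ lies inside an embedded orbit arc with both ends in $U$. Take a thin flow box around this arc, with coordinates $(z,t)$. Take a cutoff $\psi=b(z)\chi(t)$ in the box, equal to $1$ near $q$, with $\chi$ varying only in the parts near the ends, which lie in $U$. Then $\psi$, $\psi z_i$ and $\psi t$ belong to $\mathfrak A$.

Finitely many such functions embed $M$. Polynomials in them are dense in $C^2(M)$, so some $s\in\mathfrak A$ is as $C^2$-close to $s_0$ as we wish.

Let the components of $\iota:M\to\mathbb R^m$ be $s$, the embedding functions, and their derivatives along $Q$ up to a sufficiently high order. Then $s=c\iota$ for a row $c$. For a nilpotent shift matrix $A$, the function $Q\iota-A\iota$ has compact support in $U$. With $\pi$ the tubular projection onto $M$, define near $\iota(M)$

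$$F(y)=(Q\iota-A\iota)(\pi y)-\lambda\kappa(\pi y)\,(y-\iota\pi y).$$

Here $\kappa\ge0$ has compact support in $U$ and is positive somewhere on every orbit segment of a fixed length.

The manifold $\iota(M)$ is invariant and carries $Q$. The length of a normal vector grows at a rate at most $\mathrm{const}-\lambda\kappa$, so for large $\lambda$ the normal contraction is fast. Properties (a)–(c) follow from the shape of $s_0$, since over $\Sigma'$ the downward zero occurs at $t\approx-1/2$ with speed close to $4$. They hold with a margin, so we can perturb $A$ to make it invertible and $(A,c)$ observable. ∎

### 7.2 Computing the correction

Let $\varphi^t$ be the flow of (7.1), and let $\mathcal Z$ be a small compact neighbourhood of $\mathcal M\cap\{cy=0\}$ in the hyperplane $\{cy=0\}$. For $y\in\mathcal Z$, write $a=|cAy|$ for the crossing speed. Put $\Psi(y,t)=F(\varphi^ty)$ if $cAy<0$ and $0\le t\le14$, and $\Psi=0$ otherwise. By (c), we can approximate in $C^3$

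$$\Psi(y,t)\approx\sum_ik_i(t)E_i(y), \tag{7.2}$$

where the sum is finite, $k_i\in C_c^\infty(8,10)$, and the smooth maps $E_i:\mathbb R^m\to\mathbb R^m$ are supported in $\{cAy<-3\}$. Write $E=(E_i)$.

Fix a smooth function $0\le p\le1$ supported in $[-1,1]$, with $p(0)=1$. Fix a smooth $\chi$ that vanishes on $(-\infty,H+3]$ and is positive elsewhere. Define

$$\Phi(X,y)=\frac{\chi(X)E(y)}{\int\chi(Hap(u))\,du},\qquad\text{so that}\qquad\int\Phi(Hap(u),y)\,du=E(y). \tag{7.3}$$

The denominator is positive on $\operatorname{supp}E$, and we set $\Phi=0$ off that set. We consider $\Phi$ on the compact set $\mathcal K=[0,H\max a]\times\mathcal Z$.

Put $a_0=1/(3H)$ and $\Delta=a_0/100$. The constant $1$ and the components of $ce^{tA}$ are linearly independent analytic functions of $t$. So there are times $\theta_0,\dots,\theta_m\in(3,3+\Delta/2)$ for which

$$Z_j=X+ce^{\theta_jA}y,\qquad j=0,\dots,m,$$

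are linear coordinates in $(X,y)$. Put $\theta_*=3+3\Delta/4$.

Let $\gamma:\mathbb R\to[0,1)$ be smooth, zero on $(-\infty,H]$, with $\gamma'>0$ on $(H,\infty)$. Put $\eta_j=\gamma(Z_j)$. On the part of $\mathcal K$ where $\Phi\neq0$, all $Z_j$ exceed $H+1$ by (a). Hence $\Phi=\tilde\Phi(\eta)$ on $\mathcal K$ for some $\tilde\Phi\in C_c^\infty((0,1)^{m+1})$.

**Lemma 7.2.** *There are finitely many vectors $w_l$ with positive entries, positive integers $P_l$, and a smooth compactly supported map $f=(f_i)$ of one real variable with the following properties. The map $f$ vanishes on $(-\infty,H]$ and near all values of the $Z_j$ on $\mathcal K$. The sum*

$$\sum_lP_l\,f\big(w_l\cdot\eta+ce^{\theta_*A}y\big)$$

*is as close as we wish to $\Phi$ in $C^3(\mathcal K)$.*

**Proof.** Approximate $\tilde\Phi$ in $C^3([0,1]^{m+1})$ by a polynomial without terms of degree at most $3$. Every homogeneous polynomial is a combination of powers of linear forms with positive coefficients. Cutting off these powers near $0$ and at infinity, we get

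$$\tilde\Phi(\eta)\approx\sum_lG_l(\bar w_l\cdot\eta),\qquad G_l\in C_c^\infty(0,\infty).$$

Put $w_l=L_l\bar w_l$, $Y_l=w_l\cdot\eta+ce^{\theta_*A}y$ and $f(v)=\sum_lP_l^{-1}G_l(v/L_l)$.

Choose $1\ll L_1\ll L_2\ll\cdots$ so that $G_l(\cdot/L_l)$ vanishes on a half-line whose interior contains $H$ and all values of the $Z_j$ and of the $Y_{l'}$ with $l'<l$. Then

$$\sum_lP_lf(Y_l)=\sum_lG_l(Y_l/L_l)+\sum_{l<l'}\frac{P_{l'}}{P_l}\,G_l(Y_{l'}/L_l).$$

The first sum is close to $\Phi$ because the $L_l$ are large. The second is small in $C^3$ if we then choose $P_1\gg P_2\gg\cdots$. ∎

### 7.3 A pulse system with one output

Choose an integer $P\ge2\max w_{lj}$. Introduce $P$ *reading slots* for each index $j$, and $P_l$ *computing slots* for each index $l$. Give every slot $\nu$ a time $T_\nu$, very close to $\theta_j$ or to $\theta_*$ respectively. Choose these times linearly independent over $\mathbb Q$.

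For a reading slot $\mu$ of type $j$ and a computing slot $\nu$ of type $l$, put $a_{\mu\nu}=w_{lj}/P\le1/2$. Note that $T_\nu>T_\mu$.

Let $\varrho$ be a smooth probability density supported in $[0,1]$. For small $\delta>0$, put

$$p_\delta(t)=p(t/\delta),\qquad\varrho_\delta(b)=\delta^{-2}\varrho(b/\delta^2),\qquad R_\delta(v)=\int(-b-v)_+\,\varrho_\delta(b)\,db .$$

The function $R_\delta$ is smooth and vanishes for $v\ge0$. With $*$ denoting convolution in time and $X_\delta=Hp_\delta''*R_\delta(v)$, consider the system

$$\begin{aligned}
v(t)&=cy(t)+\sum_\mu X_\delta(t-T_\mu)+\sum_{\mu,\nu}a_{\mu\nu}\,\big(\varrho_\delta*\gamma(v)\big)(t-T_\nu+T_\mu),\\
\dot y(t)&=Ay(t)+\delta^{-1}\sum_i\big(k_i*f_i(v)\big)(t+\theta_*).
\end{aligned}\tag{7.4}$$

After the indicated shifts, all kernels are smooth and supported in $(0,7)$. All nonlinearities depend on the scalar $v$ alone, and they vanish for $0\le v\le H$.

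**Lemma 7.3.** *The parameters can be chosen so that the following holds. There is a smooth field $\tilde F$, arbitrarily $C^2$-close to $F$ near $\mathcal M$, such that the solutions of $\dot y=Ay+\tilde F(y)$ near $\mathcal M$ extend to solutions $(y,v)$ of (7.4). Here $v(t)$ depends smoothly on a bounded piece of the past of $y$. Also, $v=cy$ except during the six time units following the start of a downward zero of $cy$.*

**Proof.** Consider a dip that begins with no delayed signal pending. If $s$ stays nonnegative, nothing happens. Otherwise $s$ has two zeros $t_-<t_+$. During the dip, $v=s$ and $y$ moves linearly. For $b\ge0$, let $t_\pm^b$ be the solutions of $s=-b$. Differentiating $(-b-s)_+$ twice gives

$$X_\delta(t)=H\int\varrho_\delta(b)\Big[\sum_\pm|\dot s(t_\pm^b)|\,p_\delta(t-t_\pm^b)-\int_{t_-^b}^{t_+^b}p_\delta(t-t')\,\ddot s(t')\,dt'\Big]db, \tag{7.5}$$

where levels that are not reached contribute zero. The inner integral is $O(\delta)$.

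The delayed copies of $X_\delta$ arrive after the dip, when $s>1$. All signals added to $s$ are at least $-O(\delta)$, so they do not activate $R_\delta$ again. We shall see that they are over before $t_-+6$. The forcing in the equation for $y$ is then confined to $t_-+(6,13)$, so $y$ moves linearly while the signals are present.

Let $a_\pm=|\dot s(t_\pm)|$. By (b), $a_-/2\le a_+\le2a_-$ and $t_+-t_-\ge a_-/9$.

*Slow crossings, $a_-\le a_0$.* The times $T_\mu$ are distinct. For small $\delta$, (7.5) therefore gives

$$v\le s+H(a_-+a_+)+O(\delta)<H.$$

Neither $\gamma$ nor $f$ is activated, and the forcing is exactly zero. So is $\Psi$.

*Other crossings, $a_-\ge a_0/2$.* Fix one of the zeros $t_0=t_\pm$, with state $y\in\mathcal Z$ and speed $a$. We claim that the pulses it causes can reach the level $H$ only in the windows $|t-t_0-T_\nu|\le2\delta$.

A pulse in slot $\nu'$ passes through the delay associated with a pair $(\mu,\nu)$ and arrives at the relative time $T_{\nu'}+T_\nu-T_\mu$. If $\nu'=\mu$, this is the intended slot $\nu$. Otherwise, call the arrival an echo.

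By rational independence, an echo time is never a slot time. Moreover, it determines $\mu$ and the unordered pair $\{\nu',\nu\}$. So at most two echoes overlap when $\delta$ is small. Their total height is at most $1$, and by (a) they leave $v$ below $H$. Thus echoes cause nothing further.

All slot and echo times lie in $[3,3+2\Delta]$, and $2\Delta<a_0/18\le t_+-t_-$. Hence the pulses of the two zeros do not meet. Since all delays are positive, the claim follows by induction in time.

Write $v_\nu(u)=v(t_0+T_\nu+\delta u)$ for $|u|\le2$. After the substitutions $b=\delta^2b'$ and $t'=t_0+\delta u'$ in (7.5), these functions are smooth in $(u,y,\delta)$ up to $\delta=0$. Indeed, the zero is transverse, so $t_\pm^b-t_\pm$ equals $\delta^2$ times a smooth function. At $\delta=0$, the values in reading and computing slots are

$$v_\mu=Hap(u)+ce^{T_\mu A}y,\qquad v_\nu=ce^{T_\nu A}y+\sum_\mu a_{\mu\nu}\gamma(v_\mu).$$

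Reading slots do not activate $f$. As $\delta\to0$, the forcing due to $t_0$ therefore converges in $C^3$ to

$$\sum_i\sum_\nu k_i(t-t_0-T_\nu+\theta_*)\int f_i(v_\nu(u))\,du .$$

Take the slot times close enough to $\theta_j$ and $\theta_*$. By Lemma 7.2, (7.3) and (7.2), this expression is then arbitrarily $C^3$-close to $\Psi(y,t-t_0)$. For $t_0=t_+$, that function is zero.

Combining both zeros and both cases, we find that the dip produces a forcing $\tilde\Psi(y,t-t_-)$, where $y=y(t_-)$. It is smooth, $C^3$-close to $\Psi$, and zero unless $a_->a_0$ and $6<t-t_-<13$.

Let $Y(y,t)$ solve $\dot Y=AY+\tilde\Psi(y,t)$ with $Y(y,0)=y$. By (b), the map $(y,t)\mapsto\varphi^ty$ embeds $\{y\in\mathcal Z:cAy\le-a_0/2\}\times[0,14]$. The map $Y$ is $C^3$-close to it and is therefore an embedding too. Put $\tilde F(Y(y,t))=\tilde\Psi(y,t)$, and $\tilde F=0$ off this tube. On a smaller fixed neighbourhood of $\mathcal M$, this field is smooth and $C^2$-close to $F$.

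No signal is pending at the next dip, so the argument repeats. Finally, $v$ is smooth in the past of $s$, including at tangential dips. Indeed, it is obtained by replacing $R_\delta(v)$ with $R_\delta(s)$ in (7.4) and iterating the first equation finitely many times: once each for the reading slots, the computing slots and the echoes. ∎

By (R1), the equation $\dot y=Ay+\tilde F(y)$ realizes $(M,Q)$ on a $C^2$ manifold $\tilde{\mathcal M}$. Its normal contraction has some fast rate $\Lambda$.

### 7.4 Removing the delays

Let $\mathcal E$ be the Banach space of continuous maps $z=(z',z''):[0,\infty)\to\mathbb R^m\times\mathbb R$ with $e^{\Lambda\theta}z(\theta)\to0$ at infinity, normed by $\sup e^{\Lambda\theta}|z(\theta)|$. The value $z(\theta)$ represents the signals already sent and due to arrive in $\theta$ time units. System (7.4) takes the form

$$\dot y=Ay+z'(0),\qquad\partial_tz=\partial_\theta z+\sum_jK_j(\theta)\,g_j(v),\qquad v=cy+z''(0). \tag{7.6}$$

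The sum is finite, the kernels $K_j$ are supported in $(0,7)$, and the $g_j$ are smooth, globally Lipschitz scalar functions.

The left shift is a strongly continuous semigroup on $\mathcal E$, of norm $e^{-\Lambda t}$. So the mild solutions of (7.6) form a semiflow with smooth time-$t$ maps. By Gronwall's inequality, these maps depend continuously on $K_j\in\mathcal E$, in $C^1$ on bounded sets.

Let $\mathcal E_0\subset\mathcal E$ consist of the maps that vanish on $[7,\infty)$. Lemma 7.3 and the formula

$$z(t,\theta)=\sum_j\int_0^\infty K_j(\theta+t')\,g_j(v(t-t'))\,dt'$$

lift a neighbourhood of $\tilde{\mathcal M}$ to a smooth locally invariant graph $\mathcal G\subset\mathbb R^m\times\mathcal E_0$. We check that the lift of $\tilde{\mathcal M}$ is normally attracting, using three successive quotients.

1. Inside $\mathcal G$, the normal contraction has rate $\Lambda$.
2. Within a bounded time, every orbit on the lift passes through an interval of length $20$ on which $1<v<H-3$. For nearby solutions in $\mathbb R^m\times\mathcal E_0$, all $g_j(v)$ vanish on that interval. At its end $z=0$, and the solution lies on $\mathcal G$. So the linearized flow on $(\mathbb R^m\times\mathcal E_0)/T\mathcal G$ vanishes after a bounded time.
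3. On $\mathcal E/\mathcal E_0$, the linearized flow is the shift, of norm at most $e^{-\Lambda t}$.

By the Weierstrass theorem, the exponentials $e^{-(\Lambda+j)\theta}$, $j\ge1$, with vector coefficients span a dense subspace of $\mathcal E$. Replace each $K_j$ by a close finite sum of them. By [16], the new semiflow has a normally attracting manifold $C^1$-close to the lift.

The new kernels lie in a finite-dimensional shift-invariant subspace $\mathcal E_1$. The distance from $z(t)$ to $\mathcal E_1$ decays at least as fast as $e^{-\Lambda t}$. So the new compact invariant manifold lies in $\mathbb R^m\times\mathcal E_1$, and it is normally attracting there. On this subspace, (7.6) is a system (3.1) with the single output $v$.

The coordinate $y$ still embeds the manifold, and $\dot y=Ay+z'(0)$ is a bounded linear function of the state. Hence the reduced vector field is $C^1$-close to the previous one. Lemma 6.1 now proves Theorem 5.1. ∎

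## 8 Proof of Theorems 5.2 and 5.3

*Idea of the proof of Theorem 5.2.* The first output is an observable $r$ whose derivatives determine the state. The second is a clock, which is reset when $r$ is near finitely many levels. Near those levels the dynamics is made linear. Away from them the clock runs at unit speed, and oscillating controls generate the nonlinear terms through Lie brackets.

Let $n=\dim M$. After a $C^1$-small change, $Q$ is smooth and has finitely many zeros. Each is hyperbolic with simple eigenvalues, and $Q$ is linear in local coordinates near it. Fix a fast rate $\Lambda$ for $Q$.

### 8.1 Choice of the observable

**Lemma 8.1.** *There are a smooth function $r$ on $M$, a finite set $R\subset\mathbb R$, and monic polynomials $p_b$, $b\in R$, of a common degree $m$, such that:*

*(a) $(r,Qr,\dots,Q^{m-1}r)$ embeds $M$;*

*(b) $p_b(Q)(r-b)=0$ near the level set $\{r=b\}$;*

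*(c) the closure of every forward orbit meets $r^{-1}(R)$;*

*(d) if $Q(q)=0$, then $b=r(q)\in R$ and $p_b(\lambda)=\det(\lambda-DQ(q))\,(\lambda+2\Lambda)^{m-n}$.*

**Proof.** *Step 1: an embedding.* Put $k=2n+1$ and $J=(r,\dots,Q^{k-1}r)$. On a union $B$ of small closed balls around the zeros, take $r$ affine and observable, with disjoint ranges on different balls. Then $J$ embeds $B$.

Extend $r$ to $M$ and add $\psi P$. Here $\psi\ge0$ is smooth and vanishes exactly on $B$, and $P$ is a polynomial of a fixed high degree in the coordinates of an embedding of $M$. For $q\notin B$, flow box coordinates show that the affine maps

$$P\mapsto J(q)-J(q')\quad(q'\ne q),\qquad P\mapsto DJ(q)w\quad(|w|=1)$$

are onto $\mathbb R^k$. Since $k>2n$, Sard's theorem shows that $J$ is an embedding for almost every $P$. In particular, wherever $Q\neq0$, one of $Qr,\dots,Q^kr$ is nonzero.

*Step 2: the levels.* A forward orbit either converges to a zero or contains a point outside a fixed small open neighbourhood of the zeros. Starting from such a point, the oscillation of $r$ over unit time has a uniform positive lower bound. So a sufficiently fine finite set $R$, containing the values of $r$ at the zeros, satisfies (c). Put $K=k+2$ and $m=kK$. Define $p_b$ by (d) at the levels of the zeros, and put $p_b=\lambda^m$ at the other levels.

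*Step 3: the linear equations.* Fix $b\in R$. We seek a smooth function $a$ such that

$$p_b(Q)\big(r-b+a\,(r-b)^K\big)=0\quad\text{near }\{r=b\}. \tag{8.1}$$

Near a zero of $Q$, the choice $a=0$ works. Near any other point of the level set, use flow box coordinates $(z,t)$ centred there. On $z=0$, the function $(r-b)^K$ vanishes to order at most $m$ in $t$. A basis $e_j(t)$ of solutions of $p_b(\partial_t)e=0$ spans all $(m-1)$-jets. By Malgrange's preparation theorem [19], every smooth germ is therefore of the form $\sum_jc_j(z)e_j(t)$ modulo $(r-b)^K$. Applied to $r-b$, this solves (8.1) locally.

To patch the local solutions, choose each box so that its two ends miss the level set. Take a bump function of $z$ alone in the box, and extend it by zero. The resulting function $\psi_j$ is smooth near the level set and satisfies $Q\psi_j=0$ there.

Choose finitely many $\psi_j$ so that one of them equals $1$ near each point of the level set outside $\operatorname{int}B$. Give the $j$-th local solution the weight $\psi_j\prod_{i<j}(1-\psi_i)$, and give $a=0$ the remaining weight. The weights are first integrals, so the weighted sum solves (8.1).

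Finally, replace $r$ by $r+\chi((r-b)/\rho)\,a\,(r-b)^K$, where the cutoff $\chi$ equals $1$ near $0$. Do this for every $b\in R$. As $\rho\to0$, the change tends to zero in $C^k$, so $J$ remains an embedding. The level sets $\{r=b\}$ do not change, and neither does $r$ near the zeros. ∎

### 8.2 Normal contraction

Use coordinates $x_0,\dots,x_{m-1}$, write $\partial_j=\partial/\partial x_j$, and let $D=\sum_{j<m-1}x_{j+1}\partial_j$ be the linear shift field. Choose a smooth $f^0:\mathbb R\to\mathbb R^m$ such that, near each $b\in R$,

$$f^0_j(x_0)=-p_{b,m-1-j}\,(x_0-b),$$

where $p_{b,i}$ is the coefficient of $\lambda^i$ in $p_b$.

**Lemma 8.2.** *There is a smooth function $F$, vanishing when $x_0$ is near $R$, such that the field $D+f^0(x_0)+F(x)\partial_{m-1}$ has a normally attracting manifold carrying $Q$, on which $x_0=r$.*

**Proof.** Put $\iota_0=r$ and $\iota_{j+1}=Q\iota_j-f_j^0(r)$. By Lemma 8.1(a), $\iota=(\iota_0,\dots,\iota_{m-1})$ is an embedding. By (b), $Q\iota_{m-1}-f^0_{m-1}(r)$ vanishes when $r$ is near $R$. Extending this function gives an $F$ for which $\iota(M)$ is invariant. It remains to add a stabilizing term.

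Let $\dot e=\mathsf A(q)e$ be the normal variational equation, with evolution operator $\Phi_t(q)$. Let $\beta(q)$ be the normal class of $\partial_{m-1}$. The full variational equation, with a control in the direction $\partial_{m-1}$, is equivalent to a scalar equation of order $m$ with arbitrary right-hand side. So it is controllable on every time interval, and so is its normal quotient.

For a field of symmetric forms $W$ on the dual normal bundle, put $\mathcal LW=\mathsf AW+W\mathsf A^\top-\dot W$, where the dot is the derivative along the flow. At the zeros of $Q$, all eigenvalues of $\mathsf A$ equal $-2\Lambda$, by (d). Hence there is a smooth $W_2>0$ with $\mathcal LW_2+2\Lambda W_2<0$ on an open neighbourhood $O$ of the zeros.

The function $r$ is nonconstant on every nontrivial forward orbit. By compactness, there is a smooth $\chi\ge0$, vanishing near $R$, such that every forward orbit starting in $M\setminus O$ meets $\{\chi(r)>0\}$. For large $\Lambda'>\Lambda$, the Gramian

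$$W_1(q)=\int_0^\infty e^{-2\Lambda't}\,\Phi_t(q)^{-1}\big(\chi(r)^2\beta\beta^\top\big)(\varphi^tq)\,\Phi_t(q)^{-\top}dt$$

is $C^1$ and nonnegative, and it is positive definite on $M\setminus O$. It satisfies $\mathcal LW_1+2\Lambda'W_1=\chi^2\beta\beta^\top$. For small $\eta>0$, the form $W=W_1+\eta W_2>0$ then satisfies

$$\mathcal LW+2\Lambda W-\chi^2\beta\beta^\top=-2(\Lambda'-\Lambda)W_1+\eta(\mathcal LW_2+2\Lambda W_2)<0$$

on all of $M$.

With the control $-\tfrac12\chi^2\beta^\top W^{-1}e$, the quantity $e^\top W^{-1}e$ thus decays at a rate greater than $2\Lambda$. Approximate $\beta^\top W^{-1}$ by a smooth covector field. Add the corresponding control to $F$, with $\chi=\chi(x_0)$ and with $e$ the normal displacement from $\iota(M)$. ∎

### 8.3 The clock

Choose an open set $I\subset\mathbb R$, at positive distance from $R$, such that after a cutoff $F$ is supported over a compact subset of $I$ in the variable $x_0$. Let $\kappa\ge0$ be smooth, zero on $I$ and positive on $R$. By Lemma 8.1(c) and compactness, the long averages of $\kappa(r)$ have a positive lower bound. After multiplying $\kappa$ by a large constant, (R3) allows us to add the variable

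$$\dot\tau=1-\kappa(x_0)\tau. \tag{8.2}$$

By (R1), we may replace $F$ by a polynomial of some degree $\ell\ge1$ in $x_1,\dots,x_{m-1}$, with coefficients in $C_c^\infty(I)$ depending on $x_0$.

Next we lengthen the chain. Put $m'=\ell m$. In the equation for $x_{m-1}$, replace $F$ by a new variable $x_m$, and add

$$\delta\dot x_j=x_{j+1}-x_j\quad(m\le j<m'),\qquad\delta\dot x_{m'}=F-x_{m'} .$$

Fix $\delta$ small, using (R2). The linear part is bidiagonal with nonzero superdiagonal. A lower triangular linear change of coordinates fixing $x_0$ brings it to observer form, that is, to the shift plus a term linear in $x_0$ [11]. Keeping the notation $D$, $f^0$, $F$, we obtain the field

$$D+f^0(x_0)+F(x_0,\dots,x_{m-1})\,\partial_{m'}$$

on $\mathbb R^{m'+1}$, with $F$ of the same polynomial form and degree. Together with (8.2), it realizes $(M,Q)$ with accuracy $\epsilon$.

### 8.4 Generating the nonlinearity

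Give $x_j$ the weight $j$. Let $\mathfrak g_0$ be the span of the fields $\phi(x_0)\partial_l$, where $\phi\in C_c^\infty(I)$ and $0\le l\le m'$. Let $\mathfrak m$ be spanned by $\mathfrak g_0$ and the fields $\phi(x_0)x^\alpha\partial_l$, where $x^\alpha$ is a monomial in $x_1,x_2,\dots$ of weight less than $l$. This is a Lie algebra, graded by $l$ minus the weight. Elements of positive grade act nilpotently and have complete flows.

Call a subspace $\mathfrak g\subset\mathfrak m$ *sufficient* if (8.2), together with some field

$$D+f^0(x_0)+\sum_iu_i(\tau)G_i(x),\qquad G_i\in\mathfrak g,\quad u_i\in C^\infty(\mathbb R), \tag{8.3}$$

realizes $(M,Q)$ with accuracy $\epsilon$. The sum is finite. If $\mathfrak g_0$ is sufficient, then we have a system (3.1) with the two outputs $\tau$ and $x_0$, and Lemma 6.1 proves Theorem 5.2.

**Lemma 8.3.** *(a) If $G,G'\in\mathfrak g$ and $\mathfrak g+\mathbb R[G,G']$ is sufficient, then $\mathfrak g$ is sufficient.*

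*(b) Let $\mathfrak g\supset\mathfrak g_0$ be a Lie subalgebra containing $G=(D^j\phi)\partial_l$, where $\phi\in C_c^\infty(I)$ and $l\ge j+2$. If $\mathfrak g+\mathbb R[D,G]$ is sufficient, then $\mathfrak g$ is sufficient.*

**Proof.** Both parts use changes of $x$ supported in $\{x_0\in I\}$. There $\dot\tau=1$, so equation (8.2) is unaffected.

(a) Following [12], replace the term $u(\tau)[G,G']$ by $\delta^{-1}V$, where

$$V=\sqrt2\,\big(u(\tau)\cos\theta\,G+\sin\theta\,G'\big),\qquad\theta=\tau/\delta^2 .$$

For the moment, treat $\theta$ as an independent angle. Apply four successive averaging transformations $\exp(\delta^jW_j)$, $j=1,\dots,4$. Here $\partial_\theta W_j$ equals the oscillating part of the current term of order $\delta^{j-2}$. Each $W_j$ is periodic in $\theta$, has only $x$-components, and is supported in $\operatorname{supp}G\cup\operatorname{supp}G'$.

The term of order $\delta^{-1}$ disappears. The new term of order one is the mean of $\frac12[\int V\,d\theta,V]$, which equals $u[G,G']$. The error consists of a $\theta$-independent term $O(\delta)$ and a remainder $O(\delta^3)$. These bounds hold with all derivatives in $(\theta,\tau,x)$ on compact sets. After substituting $\theta=\tau/\delta^2$, the error is $O(\delta)$ in $C^1$. Now apply (R1).

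(b) We have

$$[D,G]=(D^{j+1}\phi)\,\partial_l-(D^j\phi)\,\partial_{l-1}. \tag{8.4}$$

Since $D^j\phi$ depends only on $x_0,\dots,x_j$, the field (8.4) commutes with $G$. Suppose the given system contains the term $u(\tau)[D,G]$. Change coordinates by the time-$u(\tau)$ map of $G$. This applies $\exp(u\,\mathrm{ad}_G)$ to the field and subtracts $u'G$.

The shift $D$ becomes $D-u[D,G]$, which cancels the unwanted term. The other terms change by finite Lie series in $\mathfrak g$. This includes $f^0$, because near $\operatorname{supp}G$ it agrees with an element of $\mathfrak g_0$. ∎

Let $\mathfrak h$ be the Lie algebra obtained from $\mathfrak g_0$ by repeatedly taking brackets and adjoining the fields $[D,G]$ allowed in (b). Each of its elements arises after finitely many steps. By Lemma 8.3, if $\mathfrak h$ is sufficient, then so is $\mathfrak g_0$. It therefore remains to show that $F\partial_{m'}\in\mathfrak h$.

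By (8.4) and induction on $j$, the algebra $\mathfrak h$ contains $(D^j\phi)\partial_l$ for all $l>j$. We claim that it contains $P\partial_l$ whenever $P=\phi(x_0)x^\alpha$, with $x^\alpha$ of degree $d$ in $x_1,\dots,x_{m-1}$, and $dm\le l\le m'$.

This is clear for $d=0$. Assume it for $d$, and put $i=dm$. Let $1\le a<m$ and $(d+1)m\le l\le m'$. Choose $g\in C_c^\infty(I)$ equal to $x_0^2/2$ near $\operatorname{supp}\phi$. Leibniz' rule gives $\partial_iD^{i+a}g=\binom{i+a}{i}D^a(g')$, and $D^a(g')=x_a$ on $\operatorname{supp}\phi$. Hence

$$\big[P\partial_i,\,(D^{i+a}g)\partial_l\big]=\binom{i+a}{i}P\,x_a\,\partial_l ,$$

which proves the claim for $d+1$. Since $m'=\ell m$, we get $F\partial_{m'}\in\mathfrak h$. Theorem 5.2 is proved. ∎

### 8.5 Proof of Theorem 5.3

Rest points in a hyperbolic set are isolated in it, and those in a hyperbolic attractor are therefore sinks. Remove them from the $\mathcal A_l$. They will be supplied by the additional sinks in Theorem 5.1(ii).

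Place small neighbourhoods of the remaining attractors disjointly in the torus $\mathbb T^n$, and extend the fields to one $C^1$ field $Q_0$. Let $\chi$ be smooth, equal to $1$ near these attractors and to $0$ on the zeros of $Q_0$. On $\mathbb T^n\times S^1$, consider

$$\dot q=Q_0(q),\qquad\dot\theta=1-\chi(q)-\chi(q)\sin\theta .$$

This field has no zeros, and it has copies of the remaining attractors as hyperbolic attractors in $\{\theta=0\}$. Apply Theorem 5.1 with $\epsilon$ small enough for all of them to persist [17].

For arbitrary structurally stable attractors, place neighbourhoods of all the $\mathcal A_l$ disjointly in $\mathbb T^n$, extend the fields, and apply Theorem 5.2. ∎

## 9 Conclusion and discussion

The number of hubs does not restrict the dimension or the topology of hyperbolic attractors. A star, whose leaves communicate only through its centre, can display any finite list of them. A change in the response time of that centre returns it to a globally attracting rest state. The restriction to one dimension per hub in earlier constructions comes from taking the satellites fast, and not from the graph.

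Our results are qualitative. We give no useful bound on the number of satellites or on the length of the interval of $\xi$, and the network may have attractors besides the prescribed ones. For Theorem 5.3 in the hyperbolic case, one hub is the least possible number. For vector fields with saddle points we use two, and we do not know whether one is enough.

## References

[1] P. Poláčik, Complicated dynamics in scalar semilinear parabolic equations in higher space dimension, *J. Differential Equations* 89 (1991), 244–271.

[2] S. Vakulenko, Dissipative systems generating any structurally stable chaos, *Adv. Differential Equations* 5 (2000), 1139–1178.

[3] S. Vakulenko, O. Radulescu, Flexible and robust patterning by centralized gene networks, *Fund. Inform.* 118 (2012), 345–369.

[4] S. Vakulenko, I. Morozov, O. Radulescu, Maximal switchability of centralized networks, *Nonlinearity* 29 (2016), 2327–2354; arXiv:1606.02859.

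[5] M. Beiran et al., Shaping dynamics with multiple populations in low-rank recurrent networks, arXiv:2007.02062.

[6] R. Nartallo-Kaluarachchi, R. Lambiotte, A. Goriely, Embedding stochastic dynamics in latent manifolds of recurrent neural networks, arXiv:2602.14885.

[7] F. Takens, Detecting strange attractors in turbulence, *Lecture Notes in Math.* 898 (1981), 366–381.

[8] Echo states, synchronization, and universality for continuous-time recurrent neural networks, arXiv:2612.30242.

[9] L. Appeltant et al., Information processing using a single dynamical node as complex system, *Nature Communications* 2 (2011), 468.

[10] F. Stelzer, S. Yanchuk, Emulating complex networks with a single delay differential equation, arXiv:2012.12222.

[11] E. Sontag, *Mathematical Control Theory*, 2nd ed., Springer, 1998.

[12] J. Kurzweil, J. Jarník, Limit processes in ordinary differential equations, *Z. Angew. Math. Phys.* 38 (1987), 241–256.

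[13] V. Jurdjevic, *Geometric Control Theory*, Cambridge University Press, 1997.

[14] M. Hirsch, C. Pugh, M. Shub, *Invariant Manifolds*, Lecture Notes in Math. 583, Springer, 1977.

[15] N. Fenichel, Geometric singular perturbation theory for ordinary differential equations, *J. Differential Equations* 31 (1979), 53–98.

[16] P. Bates, K. Lu, C. Zeng, Existence and persistence of invariant manifolds for semiflows in Banach space, *Mem. Amer. Math. Soc.* 135 (1998), no. 645.

[17] D. Ruelle, *Elements of Differentiable Dynamics and Bifurcation Theory*, Academic Press, 1989.

[18] A. Pinkus, Approximation theory of the MLP model in neural networks, *Acta Numerica* 8 (1999), 143–195.

[19] B. Malgrange, *Ideals of Differentiable Functions*, Oxford University Press, 1966.
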